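# The Label Cost of Outliers in Active Huber Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

On a known $n\times r$ design, a $(1+\varepsilon)$-approximate least-squares fit costs about $r/\varepsilon$ label queries, while a Huber fit costs about $r/\varepsilon^2$. We ask how many outliers it takes to force the larger cost. Suppose that some linear fit comes within the Huber width of all but $k$ labels. We prove that the minimax label complexity is then

$$\widetilde\Theta\Big(\min\Big\{n,\ \frac{r}{\varepsilon^2},\ \frac{r+\sqrt{rk}}{\varepsilon}\Big\}\Big).$$

Up to logarithms, the first $r$ outliers are free, and the worst-case rate requires $r/\varepsilon^2$ of them. If the inliers may deviate by $1+\gamma$ widths, the last entry of the minimum gains the term $r\gamma^2/\varepsilon^2$, which is also tight. A single algorithm attains these bounds on every design. It knows neither $k$ nor $\gamma$ and is correct for every response vector. Nonadaptive algorithms can require a factor $\widetilde\Omega(\sqrt r)$ more labels. The algorithm first uses matrix boosting to predict the labels coarsely, outside a spectrally small set. These predictions then cancel the sampling noise wherever the Huber loss has no curvature.

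## 1 Introduction

In active regression the design matrix is known and each response must be paid for. A $(1+\varepsilon)$-approximate least-squares fit in rank $r$ requires $\Theta(r/\varepsilon)$ labels on a large pool [7]. For the Huber loss [11], the complexity was recently shown to be $\widetilde\Theta(\min\{n,r/\varepsilon^2\})$ [15], improving on Musco, Musco, Woodruff, and Yasuda [14]. In the worst case, robustness therefore costs a factor of $1/\varepsilon$.

The hard instances of [15] have two clusters of labels of nearly equal size, placed four widths apart. Every fit leaves about half of these labels in the linear part of the loss. The Huber loss is intended for data that mostly follow one model and contain some gross errors. This suggests measuring label complexity by the number $k$ of such errors.

One might expect the answer $r/\varepsilon+k$, on the grounds that inliers behave as in least squares. However, a single outlier of high leverage can push many inliers into the linear region, where they supply no curvature. The minimizer then depends on the precise frequency of a few other outliers hidden among them. This leads to a cost proportional to $\sqrt k/\varepsilon$.

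**Our results.** If all but $k$ labels lie within $1+\gamma$ widths of some linear fit, the minimax label complexity is

$$\widetilde\Theta\Big(\min\Big\{n,\ \frac r{\varepsilon^2},\ \frac{r+\sqrt{rk}}{\varepsilon}+\frac{r\gamma^2}{\varepsilon^2}\Big\}\Big).\tag{1.1}$$

The design, the inlier errors, and the positions and values of the outliers are all adversarial. For $k\le r$ and $\gamma\le\sqrt\varepsilon$, this is the least-squares rate, a factor $1/\varepsilon$ below the bound of [15]. The Huber width is exactly the noise threshold for this improvement, since any fixed $\gamma>0$ restores the rate $r/\varepsilon^2$.

The algorithm checks for itself whether it may stop early, so its correctness needs no promise. Its queries must be adaptive: for $k=r\le\varepsilon^{-2}$ and $n\ge r/\varepsilon^2$, a query set fixed in advance needs $\Omega(r^{3/2}/\varepsilon)$ labels, against our $\widetilde O(r/\varepsilon)$. We also obtain the bound $\widetilde O(r/\varepsilon+\rho r/\varepsilon^2)$, on every design, when each label is corrupted with probability $\rho$.

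Estimating increments of the objective comes from [6, 15, 17], and our information argument follows [15]. The scores use a reweighting lemma of Cohen et al. [8]. The prediction step is a matrix analogue of boosting in collaborative learning [4, 5, 16]. The new ingredients are that analogue, the Huber control variate with its localized analysis, and the instance forcing $\sqrt{rk}/\varepsilon$.

**Organization.** Section 2 states the results. Sections 3 and 4 prove the upper and lower bounds, and Section 5 discusses earlier work and limitations. Standard inequalities and the contamination argument follow the references.

## 2 Problem, model, and main results

Let $A\in\mathbb R^{n\times r}$ have rows $a_i^{\mathsf T}$. After passing to a basis of its column space $E$, we assume that $A$ has rank $r\ge1$. Put

$$H(t):=\begin{cases}t^2/2,&|t|\le1,\\ |t|-1/2,&|t|>1,\end{cases}\qquad \Phi(y):=\sum_{i=1}^nH(y_i),\qquad F(x):=\Phi(Ax-b),$$

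and $F_*:=\min F$. Other widths reduce to this one by scaling.

An algorithm knows $A$ and pays for each distinct coordinate of $b$ that it reads. As in [15], computation over the reals is free. The algorithm *succeeds on $b$* if its output satisfies $F(\widehat x)\le(1+\varepsilon)F_*$ with probability at least $0.99$. Approximating $F^{1/2}$ instead changes $\varepsilon$ by a constant factor. Throughout, $0<\varepsilon\le1/2$ and $L:=\log(2n/\varepsilon)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

For $0\le\gamma\le1$, define the outlier count

$$k_\gamma(A,b):=\min_x\#\{i:|a_i^{\mathsf T}x-b_i|>1+\gamma\}.$$

In particular, $k_0$ is at most the number of residuals in the linear region at any Huber minimizer. Write $M(k,\gamma)$ for the minimum in (1.1).

**Theorem 2.1 (Outlier-sensitive upper bound).** *There is an adaptive algorithm, given only $A$ and $\varepsilon$, that succeeds on every $b\in\mathbb R^n$. For every $\gamma\in[0,1]$, its expected number of queries is at most*

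$$CL^{12}\,M\big(k_\gamma(A,b),\gamma\big).$$

The lower bound holds even when the parameters are known and correctness is required only under the promise.

**Theorem 2.2 (Matching lower bound).** *Let $1\le r\le n$, $k\ge0$, $\gamma\in[0,1]$, and $\varepsilon\le1/4800$. There is an $n\times r$ design of rank $r$ with the following property. Every adaptive algorithm that succeeds on all $b$ with $k_\gamma(A,b)\le k$ makes at least $cM(k,\gamma)$ expected queries on one such $b$.*

Together these theorems prove (1.1).

**Corollary 2.3 (Necessity of adaptivity).** *In the same parameter range, there is a design on which every nonadaptive algorithm that succeeds whenever $k_0(A,b)\le k$ makes at least $c\min\{n,\,r/\varepsilon^2,\,r\sqrt k/\varepsilon\}$ expected queries.*

*Proof.* Take the rank-one design of Theorem 2.2 with $\lfloor n/r\rfloor$ rows and $\gamma=0$. Form the direct sum of $r$ copies and pad it with zero rows. If a nonadaptive algorithm makes $m$ expected queries, some copy receives at most $m/r$ of them, whatever the labels are. Setting all other labels to zero yields an algorithm for that copy. Apply Theorem 2.2. □

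**Corollary 2.4 (Random contamination).** *Let $O$ contain each index independently with probability $\rho$. Let $b$, which may depend on $O$, satisfy $|a_i^{\mathsf T}x^\circ-b_i|\le1$ for some $x^\circ$ and all $i\notin O$. On every design, the algorithm of Theorem 2.1 makes at most $CL^{14}(r/\varepsilon+\rho r/\varepsilon^2)$ queries in expectation over $O$ and its own randomness.*

The proof is in Appendix B.

**Proof mechanism.** With $\widetilde O((r+k)/\eta)$ queries, we predict every label to within about one width, outside a set of spectral size $O(\eta)$. Given these predictions, $\widetilde O(r\eta/\varepsilon^2)$ further queries suffice. The two costs balance at $\eta=\varepsilon\sqrt{1+k/r}$.

## 3 The adaptive upper bound

We construct the scores, then the predictions, and then the estimator. We use that $\sqrt H$ is even, subadditive, and increasing on $[0,\infty)$. Consequently $\sqrt\Phi$ obeys the triangle inequality [15, Lemma 3.1]. The standard tools (T1)–(T4) are stated in Appendix A.

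### 3.1 Scores and spectral size

**Lemma 3.1 (Imported reweighting [8, Lemma 1]).** *For every $q>0$ there is a diagonal matrix $W_q$ with entries in $[0,1]$, at most $r/q$ of them different from one, such that the orthogonal projector $P_q$ onto $W_qE$ has all diagonal entries at most $q$.*

Fix these matrices for $q=2^{-j}$, $0\le j\le\lceil\log_2n\rceil$, taking $W_1=I$. Let $q_i$ be the least such $q$ with $(W_q)_{ii}=1$, and put $I_q:=\{i:q_i=q\}$. Every $y\in E$ satisfies

$$|(W_qy)_i|=|\langle P_qe_i,W_qy\rangle|\le\sqrt q\,\|W_qy\|_2.\tag{3.1}$$

**Lemma 3.2 (Score bounds).** *We have $\sum_iq_i\le CrL$, and $H(y_i)\le2q_i\Phi(y)$ for $y\in E$. Moreover, for $y\in E$ and $u>0$,*

$$\sum_i\min\{1,y_i^2/u^2\}\le N\le\frac1{2q}\quad\Longrightarrow\quad\|W_qy\|_2^2\le2u^2N.\tag{3.2}$$

*Proof.* Unless $q$ is the last scale, every row of $I_q$ is reweighted at scale $q/2$, so $q|I_q|\le2r$. At the last scale, $qn\le1$. This bounds the total score.

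For (3.2), at most $N$ coordinates of $y$ exceed $u$ in magnitude. By (3.1) they carry at most half of $\|W_qy\|_2^2$. The other coordinates carry at most $u^2N$.

Now let $N$ equal the sum in (3.2). Then $\min\{1,y_i^2/u^2\}\le2q_iN$. This is immediate if $q_iN>1/2$, and follows from (3.1) and (3.2) otherwise. Integrate it using

$$H(t)=\tfrac12\int_1^\infty\min\{1,t^2/u^2\}\,du.\qquad\square$$

A *$\beta$-sample* consists of independent weights $\omega_i$, equal to $1/p_i$ with probability $p_i:=\min\{1,\beta q_i\}$ and zero otherwise. Reading its support costs at most $C\beta rL$ labels in expectation.

Regard $v_i:=P_{q_i}e_i$ as a vector in the $q_i$ summand of the orthogonal sum $\bigoplus_qW_qE$. This space has dimension $d\le CrL$. For $B\subseteq[n]$, put $\Sigma_B:=\sum_{i\in B}v_iv_i^{\mathsf T}$. We call the operator norm $\|\Sigma_B\|$ the *spectral size* of $B$. Then $\|v_i\|^2\le q_i$, $\Sigma_B\preceq I$, and

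$$\sum_{i\in B\cap I_q}y_i^2\le\|\Sigma_B\|\,\|W_qy\|_2^2\qquad(y\in E).\tag{3.3}$$

Suppose that membership of $i$ in a fixed set $B$ can be decided by reading $b_i$. By (T4), a fresh $(CL/\eta)$-sample gives $\widehat\Sigma_B:=\sum_{i\in B}\omega_iv_iv_i^{\mathsf T}$ with

$$\tfrac12(\Sigma_B+\eta I)\preceq\widehat\Sigma_B+\eta I\preceq2(\Sigma_B+\eta I),\tag{3.4}$$

except with probability $e^{-10L}$.

### 3.2 Coarse prediction by matrix boosting

Fix $\eta\in[\varepsilon,1]$. The *mistake set* of a prediction $\widetilde b\in\mathbb R^n$ is

$$\{i:|\widetilde b_i-b_i|>1+\sqrt\eta\}.$$

Call $b$ *$\eta$-tame* if some prediction $Ax^\circ$ has its mistakes in $O_1\cup O_2$, where

$$|O_1|\le r\eta^2/\varepsilon^2,\qquad\|\Sigma_{O_2}\|\le\eta.$$

This property persists when $\eta$ increases. The set $O_2$ is needed only for Corollary 2.4.

**Lemma 3.3 (Spectrally accurate prediction).** *There is a procedure that makes $O(L^3r\eta/\varepsilon^2)$ expected queries on any input and returns a prediction $\widetilde b$. If $b$ is $\eta$-tame, then its mistake set $B$ satisfies $\|\Sigma_B\|\le38400\eta$, except with probability $CLe^{-10L}$.*

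*Proof.* We first treat a single weighting $\mu_i\ge0$ with $\sum_i\mu_i\le1$. Call a row heavy if $\mu_i>\varepsilon^2/(r\eta)$. There are at most $r\eta/\varepsilon^2$ heavy rows, and we read them all.

Let $V(x)$ be the set of nonheavy mistakes of $Ax$. These sets are determined by an arrangement of $2n$ hyperplanes in $\mathbb R^r$, so there are at most $e^{CrL}$ of them. Sample each nonheavy row with probability $\min\{1,CrL\mu_i/\eta\}$, and let $\widehat\mu$ be the resulting unbiased estimate of $\mu$. By (T4) and a union bound, except with probability $e^{-10L}$, the quantities $\widehat\mu(V(x))+\eta$ and $\mu(V(x))+\eta$ are within a factor two for all $x$.

Choose $\bar x$ minimizing $\widehat\mu(V(x))$. Predict $b_i$ on heavy rows and $a_i^{\mathsf T}\bar x$ elsewhere. The nonheavy part of $O_1$ has weight at most $\eta$. Hence, if $\mu(O_2)\le\eta$, the mistake set $V(\bar x)$ obeys

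$$\mu(V(\bar x))+\eta\le4\big(\mu(V(x^\circ))+\eta\big)\le12\eta.\tag{3.5}$$

We now choose the weightings by matrix multiplicative weights [2]. Let $T$ be the least positive odd integer with $T\ge10\log d$. In round $t\le T$, set

$$X_t:=\frac{\exp(\sum_{s<t}\Pi_s)}{\operatorname{tr}\exp(\sum_{s<t}\Pi_s)},\qquad\mu_i:=v_i^{\mathsf T}X_tv_i.$$

These weights sum to at most one, and $\mu(O_2)=\operatorname{tr}(X_t\Sigma_{O_2})\le\eta$. Run the procedure above to obtain a prediction $b^{(t)}$ with mistake set $B_t$. Estimate $\Sigma_{B_t}$ as in (3.4). Let $\Pi_t$ project onto the eigenvectors of $\widehat\Sigma_{B_t}+\eta I$ with eigenvalue greater than $2400\eta$. Finally, let $\widetilde b$ be the coordinatewise median of the $b^{(t)}$.

Assume that all the estimates hold. By (3.4) and (3.5), $\operatorname{tr}(X_t(\widehat\Sigma_{B_t}+\eta I))\le24\eta$. Thus $\operatorname{tr}(X_t\Pi_t)\le0.01$. Since $e^{\Pi_t}=I+(e-1)\Pi_t$, the Golden–Thompson inequality shows that each round multiplies the trace exponential by at most $e^{0.02}$. Therefore

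$$\Big\|\sum_t\Pi_t\Big\|\le\log d+0.02T\le T/8.$$

Also, (3.4) gives $g^{\mathsf T}\Sigma_{B_t}g\le4800\eta\|g\|^2$ for $g\in\ker\Pi_t$.

Every mistake of the median belongs to at least half of the $B_t$. For a unit vector $g$, split $g=(I-\Pi_t)g+\Pi_tg$ separately in each round. Then

$$g^{\mathsf T}\Sigma_Bg\le\frac2T\sum_t\sum_{i\in B\cap B_t}\langle v_i,g\rangle^2\le\frac4T\sum_t\Big(4800\eta+\|\Sigma_B\|\,\|\Pi_tg\|^2\Big)\le19200\eta+\tfrac12\|\Sigma_B\|.$$

Maximizing over $g$ proves the bound. Each round costs $O(r\eta/\varepsilon^2+rL^2/\eta)$ expected labels, and $1/\eta\le\eta/\varepsilon^2$. □

### 3.3 A localized sampling bound

The next lemma treats functions that have small values outside $B$. On $B$, where their values may be large, it uses the small spectral size instead.

**Lemma 3.4 (Localized sampling).** *Let $\eta\in[\varepsilon,1]$, $\tau:=\sqrt\eta$, $N>0$, and $\|\Sigma_B\|\le2\cdot10^5\eta$. Let $\psi_i$ be $1$-Lipschitz functions with $\psi_i(0)=0$, and with $|\psi_i|\le1$ for $i\notin B$. Suppose that, for some $\alpha_i\ge0$ with $\sum_i\alpha_i^2\le N$,*

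$$|\psi_i'(t)|\le\alpha_i+\min\{1,|t|/\tau\}\quad\text{for almost every }t.\tag{3.6}$$

*Let $\mathcal Y$ be the set of $y\in E$ satisfying*

$$\sum_i\min\{1,y_i^2/\tau^2\}\le N,\qquad\sum_{|y_i|>\tau}|y_i|\le N,\qquad\sum_{i\notin B}\psi_i(y_i)^2\le\tau^2N.\tag{3.7}$$

*Then a $\beta$-sample with $\beta\ge L^4/\eta$ satisfies*

$$\mathbb E\sup_{y\in\mathcal Y}\Big|\sum_i(\omega_i-1)\psi_i(y_i)\Big|\le CL^3N\sqrt{\eta/\beta}.$$

*Proof.* We may assume $N\le n$. Otherwise put $\lambda=N/n$, and replace $y$, $\psi_i(t)$, $\alpha_i$, and $N$ by $y/\lambda$, $\psi_i(\lambda t)/\lambda$, $1$, and $n$. The hypotheses persist, and both sides of the conclusion are divided by $\lambda$.

There are $O(L)$ classes $I_q$, and those with $\beta q\ge1$ contribute no error. Fix a class with $p:=\beta q<1$. Write

$$J:=qN,\qquad\|y\|:=\|W_qy\|_2,\qquad\|y\|_\infty:=\max_{i\in I_q}|y_i|,\qquad Z(y):=\sum_{i\in I_q}(\omega_i-1)\psi_i(y_i).$$

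It suffices to prove $\mathbb E\sup_{\mathcal Y}|Z|\le CL^2\tau N/\sqrt\beta$.

*Step 1: partitions.* We construct two families.

(i) Suppose $J>1/2$. For each integer $1\le j\le2J$, the set $\mathcal Y$ splits into $e^{CjL}$ cells with $\|\cdot\|$-diameter at most $CN\sqrt{q/j}$ and $\|\cdot\|_\infty$-diameter at most $CJ/j$. The diameter bounds for $j=1$ hold for $\mathcal Y$ itself.

(ii) For each integer $j\ge J$, the set $\mathcal Y$ splits into $e^{CjL^2}$ cells with $\|\cdot\|_\infty$-diameter at most $C\tau\sqrt{J/j}$. If $J\le1/2$, a single cell suffices for $j=1$.

Split $y=y'+y''$, where $y'$ keeps the coordinates exceeding $\tau$ in magnitude. By (3.7), $y'$ has at most $N$ nonzero entries, $\|y'\|_1\le N$, and $\|y''\|_2\le\tau\sqrt N$. Since $W_qy=P_qW_qy'+P_qW_qy''$, we have $\|y\|\le N\sqrt q+\tau\sqrt N$. Tool (T1) gives $e^{CjL}$ cells of diameter at most $2N\sqrt{q/j}+2\tau\sqrt N$. For $j\le2J$, this is $O(N\sqrt{q/j})$. Refining by (T2) proves (i). Its last assertion follows from (3.1).

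For (ii), we first find cells of $\|\cdot\|$-diameter $O(\tau\sqrt N)$. If $J\le1/2$, then $\mathcal Y$ is one such cell by (3.2). Otherwise consider a cell of diameter at most $D$, and fix a member $\bar y$. For any other member $y$, put $u:=W_q(y-\bar y)=P_qu$. On the union of the supports of $y'$ and $\bar y'$, the vector $u$ has $\ell_1$ norm at most $\sqrt{2N}D$. Off that union it has $\ell_2$ norm at most $2\tau\sqrt N$.

Tool (T1), with $\lceil32J\rceil$ terms, therefore splits the cell into $e^{CJL}$ cells of diameter at most $D/2+4\tau\sqrt N$. Since $N\le n$ and $\tau\ge\sqrt\varepsilon$, after $O(L)$ repetitions we have $e^{CJL^2}$ cells of diameter at most $9\tau\sqrt N$. In both cases, refining by (T2) proves (ii).

Choose a representative in every cell. Let $\pi(y)$ represent $y$ in partition (ii) at $j_0:=\lceil J\rceil$, with $\pi\equiv0$ when $J\le1/2$.

*Step 2: the representatives.* Suppose $J>1/2$. First consider the rows in $B\cap I_q$. Connect zero to $\pi(y)$ through the representatives of $\pi(y)$ in the partitions (i), for $j=1,2,4,\ldots\le2J$. At level $j$ there are at most $e^{CjL^2}$ links. This includes the last link, because the last level exceeds $J$. By (3.3) and the Lipschitz bound, the vector $f$ of increments of the $\psi_i$ along a link satisfies

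$$\|f\|_2\le C\tau N\sqrt{q/j},\qquad\max_i|f_i|\le CJ/j.$$

On the rows of $I_q\setminus B$, use one link from zero to $\pi(y)$. Its vector has $\ell_2$ norm at most $\tau\sqrt N$ and entries of magnitude at most one. It therefore obeys the same bounds with $j=j_0$.

By (T3), each level contributes at most $C(L\tau N/\sqrt\beta+L^2N/\beta)$. The first term dominates because $\beta\ge L^4/\eta$. Summing over $O(L)$ levels gives

$$\mathbb E\sup_y|Z(\pi(y))|\le CL^2\tau N/\sqrt\beta.\tag{3.8}$$

This bound is trivial when $J\le1/2$.

*Step 3: the remaining increments.* Define

$$\widehat N:=\sup_{y\in\mathcal Y}\sum_{i\in I_q}\omega_i\big(\alpha_i^2+\min\{1,y_i^2/\tau^2\}\big).$$

By (3.6), all $y,\bar y\in\mathcal Y$ satisfy

$$\sum_{i\in I_q}\omega_i^2\big(\psi_i(y_i)-\psi_i(\bar y_i)\big)^2\le\frac{4\widehat N}p\|y-\bar y\|_\infty^2.$$

Symmetrize $Z(y)-Z(\pi(y))$ and condition on the weights. Chain through partitions (ii) for $j=j_0,2j_0,\ldots$, stopping once $j\ge n$. By (T3), each level contributes at most

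$$C\sqrt{jL^2}\cdot\tau\sqrt{\frac{J\widehat N}{jp}}=CL\tau\sqrt{N\widehat N/\beta}.$$

Cauchy–Schwarz over the at most $n$ rows bounds the final remainder by the same quantity. Together with (3.8) and Jensen's inequality, this yields

$$\mathbb E\sup_{\mathcal Y}|Z|\le CL^2\tau\sqrt{N(N+\mathbb E\widehat N)/\beta}.\tag{3.9}$$

The functions $\frac\tau2\min\{1,t^2/\tau^2\}$ satisfy all the hypotheses used above, with the same $\alpha_i$ and on the same set $\mathcal Y$. Applying (3.9) to them gives

$$\mathbb E\widehat N\le2N+CL^2\sqrt{N(N+\mathbb E\widehat N)/\beta}.$$

Since $\widehat N$ is bounded and $\beta\ge L^4$, it follows that $\mathbb E\widehat N\le CN$. Substitute this into (3.9). □

### 3.4 Control variate, search region, and algorithm

Fix a prediction $\widetilde b$ with mistake set $B$ and a center $x$. Put $z:=Ax-b$, $\widetilde z:=Ax-\widetilde b$, and $\tau:=\sqrt\eta$. Define

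$$c_i(t):=\int_0^t\operatorname{sign}(\widetilde z_i+u)\mathbf 1\{|u|>\tau\}\,du,\qquad\varphi_i(t):=H(z_i+t)-H(z_i)-c_i(t).$$

The function $c_i$ requires no label. Its derivative predicts the Huber slope in the linear region. The indicator prevents it from adding noise on the many rows that barely move. For a fresh $\beta$-sample and $y=A(x'-x)$, set

$$\widehat G_x(x'):=\sum_ic_i(y_i)+\sum_i\omega_i\varphi_i(y_i).\tag{3.10}$$

This is an unbiased estimate of $F(x')-F(x)$.

**Lemma 3.5 (Accuracy on sublevel sets).** *Suppose $\|\Sigma_B\|\le2\cdot10^5\eta$ and $\beta\ge L^4/\eta$. Let $\Omega\ni x$ be compact and convex, and put $F_\Omega:=\min_\Omega F$ and $\Delta:=F-F_\Omega$. For every positive $\lambda\ge\max\{\Delta(x),\varepsilon F_\Omega\}$,*

$$\mathbb E\sup_{x'\in\Omega:\,\Delta(x')\le\lambda}\big|\widehat G_x(x')-F(x')+F(x)\big|\le CL^3\frac\lambda\varepsilon\sqrt{\eta/\beta}.$$

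*Proof.* We apply Lemma 3.4 with $\psi_i:=\varphi_i/12$, $\alpha_i:=|H'(z_i)|$, and $N:=16\lambda/\varepsilon$.

We have $|\varphi_i'|\le2$ almost everywhere, and $|\varphi_i'(t)|\le\alpha_i+|t|$ for $|t|<\tau$. This gives (3.6). If $i\notin B$, then $|z_i-\widetilde z_i|\le1+\tau$. In that case $\varphi_i'(t)$ vanishes unless

$$|t|\le\tau,\qquad1<|z_i+t|\le1+\tau,\qquad\text{or}\qquad|z_i+t|\le1.$$

The first two sets have total length at most $4\tau$. The third meets the segment from $0$ to $y_i$ in length $|H'(z_i+y_i)-H'(z_i)|$. Hence

$$|\varphi_i(y_i)|\le8\min\{|y_i|,\tau\}+2|H'(z_i+y_i)-H'(z_i)|\le12\qquad(i\notin B).\tag{3.11}$$

Write $s(x'):=H'(Ax'-b)$, applied coordinatewise. Since $H$ is convex and $H'$ is $1$-Lipschitz,

$$H(v)-H(u)-H'(u)(v-u)\ge\tfrac12\big(H'(v)-H'(u)\big)^2.$$

First-order optimality at a minimizer $x_\Omega$ over $\Omega$ now gives $\|s(x')-s(x_\Omega)\|_2^2\le2\Delta(x')$. On the sublevel set in the statement, therefore,

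$$\|s(x')-s(x)\|_2^2\le8\lambda,\qquad F(x),F(x')\le2\lambda/\varepsilon.\tag{3.12}$$

In particular, $\sum_i\alpha_i^2\le2F(x)\le N$.

It remains to check (3.7). At most $2F(x)+2F(x')\le N/2$ rows have a residual outside $[-1,1]$ at $x$ or $x'$. On every other row, $y_i=s_i(x')-s_i(x)$. Since $\tau^2\ge\varepsilon$, the first sum in (3.7) is at most $N/2+8\lambda/\tau^2\le N$.

The second sum has at most $N$ terms. Using $|t|\le H(t)+1/2$, it is at most

$$\Phi(y)+N/2\le2F(x)+2F(x')+N/2\le N.$$

By (3.11) and (3.12), the third sum is at most $(128\tau^2N+64\lambda)/144\le\tau^2N$. □

The estimator (3.10) need not be convex. We minimize it over a region on which the loss has polynomially bounded range.

**Lemma 3.6 (Search region).** *With $O(rL/\varepsilon)$ expected queries, one can find a compact convex set $\Omega$ and a point $x_0\in\Omega$ such that, with probability at least $0.998$,*

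$$F_\Omega\le(1+\varepsilon/2)F_*,\qquad\max_\Omega F\le Cnr\varepsilon^{-2}F_*.$$

*Proof.* Read $r$ rows whose determinant has maximum absolute value, and let $x_0$ interpolate their labels. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$, as in [3]. Let $x_*$ minimize $F$, and put $y:=A(x_*-x_0)$. On the chosen rows, $y$ equals the optimal residual. Subadditivity and Cauchy–Schwarz give $H(y_i)\le rF_*$ for all $i$. Hence $R:=F(x_0)\le4nrF_*$.

Put $z:=Ax_0-b$. Take a $(C_1/\varepsilon)$-sample, with $C_1$ a large constant, and define

$$\widehat R:=\sum_i\omega_iH(z_i),\qquad\Omega:=\{x:\Phi(A(x-x_0))\le5000\widehat R/\varepsilon^2\}.$$

Markov's inequality gives $\widehat R\le1000R$ with probability at least $0.999$. This implies the second assertion.

The first assertion is immediate if $R\le(1+\varepsilon/2)F_*$. Otherwise $R-F_*\ge\varepsilon R/3$. Let $U:=\{i:H(z_i)\ge H(y_i)/16\}$ and $D:=\sum_{i\in U}H(y_i)$. Subadditivity gives

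$$H(z_i+y_i)-H(z_i)\ge H(y_i)-2\sqrt{H(y_i)H(z_i)}.$$

Outside $U$, the right side is at least $H(y_i)/2$. Summing, with Cauchy–Schwarz on $U$, we obtain

$$\Phi(y)/2+\varepsilon R/3\le2\sqrt{DR}.$$

Thus $D\ge\varepsilon^2R/36$. The arithmetic–geometric mean inequality also gives $D\ge\varepsilon\Phi(y)/6$.

By Lemma 3.2, the sampled estimate of $D$ has variance at most $2\varepsilon D\Phi(y)/C_1\le12D^2/C_1$. It is therefore at least $D/2$ with probability at least $0.999$. On that event, $\widehat R\ge D/32\ge\varepsilon^2R/1152$. Since $\Phi(y)\le4R$, we conclude that $x_*\in\Omega$. □

**Predict-and-refine algorithm.** Every sample below is drawn afresh.

1. For $\eta=\varepsilon,2\varepsilon,4\varepsilon,\ldots<1$, obtain $\widetilde b$ from Lemma 3.3. Estimate the matrix $\Sigma_B$ of its mistake set as in (3.4). Accept the first pair $(\eta,\widetilde b)$ with $\|\widehat\Sigma_B+\eta I\|\le10^5\eta$. If none is accepted, use $\eta=1$ and $\widetilde b=0$.
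2. Construct $\Omega$ and $x_0$ by Lemma 3.6.
3. Put $\beta:=C_2L^{10}\eta/\varepsilon^2$, with $C_2$ a large constant. For $\lceil\log_4(4nr/\varepsilon)\rceil+1$ rounds, take a $\beta$-sample and choose $x_{t+1}\in\arg\min_\Omega\widehat G_{x_t}$. Return the last point.

*Proof of Theorem 2.1.* All tests in Step 1 satisfy (3.4), except with probability at most $0.001$. On that event, the selected prediction has $\|\Sigma_B\|\le2\cdot10^5\eta$, whether or not $b$ is tame. This also holds for the fallback $\eta=1$.

If $F_*=0$, then $x_0$ is exact and $\Omega=\{x_0\}$. Assume $F_*>0$, and condition also on the conclusion of Lemma 3.6.

Consider a round with center $x_t$, and put $\lambda_0:=\max\{\Delta(x_t),\varepsilon F_\Omega\}$. Only $O(L)$ levels $\lambda=2^j\lambda_0$ are needed to exhaust $\Omega$. By Lemma 3.5 and Markov's inequality, the error at level $\lambda$ exceeds $\lambda/8$ with conditional probability at most $C/(\sqrt{C_2}L^2)$. For large $C_2$, these bounds hold at all levels and in all rounds, except with probability $0.001$.

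The error at any $x'\in\Omega$ is then at most $\max\{\lambda_0/8,\Delta(x')/4\}$. Comparing $x_{t+1}$ with $x_\Omega$ gives

$$\Delta(x_{t+1})\le\max\{\lambda_0/8,\Delta(x_{t+1})/4\}+\lambda_0/8.$$

Hence $\Delta(x_{t+1})\le\frac14\max\{\Delta(x_t),\varepsilon F_\Omega\}$. Since $\Delta(x_0)\le4nrF_\Omega$, the output satisfies

$$F(\widehat x)\le(1+\varepsilon/4)(1+\varepsilon/2)F_*\le(1+\varepsilon)F_*.$$

The total failure probability is below $0.01$.

We now count labels. The costs in Step 1 form a geometric series, and Step 3 costs $O(L^{12}r\eta/\varepsilon^2)$ in expectation. The expected total is therefore always $O(L^{12}r/\varepsilon^2)$, and the total never exceeds $n$.

Suppose that $b$ is $\eta_0$-tame. If Step 1 reaches a value $\eta\in[\eta_0,1)$, then Lemma 3.3 and (3.4) show that it accepts, except with probability $CLe^{-10L}$. This exceptional event adds $O(1)$ to the expected count. Hence the expected count is

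$$O(L^{12}r\eta_0/\varepsilon^2).\tag{3.13}$$

For $k=k_\gamma(A,b)$, take $\eta_0:=\max\{\varepsilon,\gamma^2,\varepsilon\sqrt{k/r}\}$. If $\eta_0\le1$, then $b$ is $\eta_0$-tame with $O_2=\varnothing$, and (3.13) applies. Otherwise the unconditional bound suffices. □

## 4 Matching lower bound under an outlier budget

We use two scalar instances. The first has no outliers and gives the terms $r/\varepsilon$ and $r\gamma^2/\varepsilon^2$. The second gives the square-root term.

### 4.1 Two scalar gaps

**Lemma 4.1 (Cost of the wrong side).** *Consider $N\ge2$ rows with scalar feature $1$. In each case below, let $f$ denote the Huber objective.*

*(a) Let the labels be $\pm(1+\gamma)$, with a fraction $(1+u)/2$ positive. Then $\min f\le3N/2$. Every $t$ with $ut\le0$ has excess loss at least $N(|u|\gamma+u^2/2)$.*

*(b) Let a fraction $\widehat\theta$ of the labels equal $4$ and the rest equal $0$. Fix $0<\theta\le1/4$, and add one anchor row with feature $a=(1-2\theta)N$ and label $4a$. Then $\min f\le4N$. Every $t$ with $(\widehat\theta-\theta)(t-2)\le0$ has excess loss at least $2N|\widehat\theta-\theta|$.*

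*Proof.* In (a), $f(0)=N(\gamma+1/2)$. By symmetry assume $u\ge0$. For $0\le t\le1+\gamma$,

$$f(t)-f(0)=N\Big(-ut+\frac{1+u}4(t-\gamma)_+^2\Big).$$

By convexity, zero minimizes $f$ on $(-\infty,0]$. Comparing with $t=\gamma+u$ proves the gap.

In (b), $f(2)\le4N$. On $[1,3]$ every residual has magnitude at least one. There the slope is

$$N(1-\widehat\theta)-N\widehat\theta-(1-2\theta)N=2N(\theta-\widehat\theta).$$

By convexity, $2$ minimizes $f$ on the stated half-line. Compare with the better endpoint of $[1,3]$. □

### 4.2 Information in independent blocks

Give each of $r$ blocks its own coordinate, and pad the design with zero rows carrying zero labels. Draw independent uniform signs $S_j$. In block $j$, each of $N$ rows independently takes the larger of two labels with probability $\theta(1+\alpha S_j)$, where $0<\theta,\alpha\le1/2$. The block may also contain an anchor with a fixed label.

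Call block $j$ *good* if its empirical frequency $\widehat\theta_j$ of the larger label satisfies $S_j(\widehat\theta_j-\theta)\ge\theta\alpha/2$.

**Lemma 4.2 (Block bound).** *Suppose that $N\theta\alpha^2\ge600$ and $\mathbb P(k_\gamma(A,b)>k)\le0.01$. Suppose that every block has minimum loss at most $U>0$. Suppose also that a fixed threshold on the $j$th coordinate decodes $S_j$, with any error on a good block costing at least $100\varepsilon U$. Then an algorithm as in Theorem 2.2 has worst-case expected query count $m\ge cr/(\theta\alpha^2)$.*

*Proof.* Stop the algorithm before it exceeds $100m$ queries. On each input satisfying the promise, it still returns a $(1+\varepsilon)$-approximation with probability at least $0.98$.

By Chebyshev's inequality, each block is good with probability at least $0.99$. A $(1+\varepsilon)$-approximation has excess loss at most $\varepsilon rU$, so it misdecodes at most $0.01r$ good blocks. Counting also the failure of the algorithm or of the promise, the expected fraction of wrong signs is at most $0.05$. Coordinatewise Fano inequalities and concavity of binary entropy show that the transcript, including the seed, carries at least $0.49r$ nats about $S$.

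Given $S$ and the past, a fresh random label has one of two Bernoulli laws. Their KL divergence in either direction is at most

$$\frac{(2\theta\alpha)^2}{(\theta/2)(1/4)}=32\theta\alpha^2.$$

By convexity, this bounds the conditional information in each query. The chain rule gives $0.49r\le3200m\theta\alpha^2$. □

### 4.3 Proof of the lower bound

*Proof of Theorem 2.2.* We have $M(k,\gamma)\le M_1+M_2$, where

$$M_1:=\min\Big\{n,\frac r\varepsilon+\frac{r\gamma^2}{\varepsilon^2}\Big\},\qquad M_2:=\min\Big\{n,\frac r{\varepsilon^2},\frac{\sqrt{rk}}\varepsilon\Big\}.$$

It suffices to give a design for each term.

**No outliers.** Put $N:=\lfloor n/r\rfloor$. If $N<4800$, use the $r\times r$ identity, padded with zeros, and uniform sign labels. The optimum is zero, and an unread sign is guessed with probability at most $1/2$. Thus $m\ge0.98r\ge cM_1$.

Otherwise use Lemma 4.1(a) in each block, with $\theta=1/2$ and

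$$\alpha:=\max\Big\{\sqrt{1200/N},\ \min\{\sqrt{1200\varepsilon},\,1200\varepsilon/\gamma\}\Big\}\le\frac12,$$

where $1/0=\infty$. The fit $x=0$ shows that $k_\gamma=0$. A wrong sign on a good block costs at least $N\alpha(\gamma+\alpha)/8\ge150\varepsilon N$. Lemma 4.2, with $U=3N/2$, gives $m\ge cr/\alpha^2\ge cM_1$.

**Rare outliers.** Put

$$N:=\Big\lfloor\min\Big\{\frac nr-1,\ \frac1{4\varepsilon^2},\ \frac1\varepsilon\sqrt{\frac k{200r}}\Big\}\Big\rfloor,\qquad K:=\min\Big\{\frac N4,\frac k{200r}\Big\}.$$

If $K<800^2$, then $N=O(1)$ or $k=O(r)$. In either case $M_2=O(M_1)$, and the previous construction suffices.

Otherwise use Lemma 4.1(b) in each block, with $\theta:=K/N$ and $\alpha:=400/\sqrt K$. Then $N\theta\alpha^2=400^2$. The fit $x=0$ has $r(1+K)\le k/100$ outliers in expectation, so the promise holds with probability at least $0.99$. The definitions give $\sqrt K\ge\varepsilon N$. Hence a wrong sign on a good block costs at least

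$$N\theta\alpha=400\sqrt K\ge400\varepsilon N.$$

Lemma 4.2, with $U=4N$, gives $m\ge crN\ge cM_2$. □

## 5 Related work and limitations

**Active regression.** The closest result is the worst-case Huber bound of [15], which builds on [12, 14]. Up to logarithms, it is the case $\gamma=1$, or $k\ge r/\varepsilon^2$, of (1.1). Lemma 4.1(a) is its scalar instance with a variable separation, and Lemma 4.2 follows its transcript argument.

Linear dependence on $1/\varepsilon$ is known for least squares [7], for least squares under convex constraints [10], and for $\ell_p$ regression with $1<p<2$ [14]. Those results exploit the fact that near-optimal solutions are close to the optimum. That fact fails for the Huber loss even with few outliers, as Lemma 4.1(b) shows. We use the weaker property (3.12), that the clipped residuals are close. Statistical work on outliers, such as [9], studies parameter recovery under assumptions on the design.

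**Prediction and sampling.** Collaborative PAC learning seeks a predictor that is accurate on several distributions [4]. Multiplicative weights followed by a majority vote achieves this [5, 16]. Lemma 3.3 requires accuracy in every direction of a vector space. Its last inequality handles the fact that the exceptional projectors need not commute.

Correcting a predicted total by a sampled difference is classical in survey sampling, and it underlies prediction-powered inference [1]. Repeated refinement of covers and self-bounding empirical envelopes, both used in Lemma 3.4, appear in [12].

**Limitations.** We have not optimized the logarithmic factors, and at the worst-case endpoint they exceed those of [15]. Minimizing the number of mistakes and minimizing (3.10) are nonconvex tasks, so we claim no efficient implementation. Theorem 2.2 counts outliers relative to the best linear fit, which can differ from the Huber minimizer. We do not prove that the bounds in Corollaries 2.3 and 2.4 are tight.

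## References

[1] A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 382:669–674, 2023.

[2] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. In *STOC*, 2007.

[3] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. In *STOC*, 2004.

[4] A. Blum, N. Haghtalab, A. D. Procaccia, and M. Qiao. Collaborative PAC learning. In *NeurIPS*, 2017.

[5] J. Chen, Q. Zhang, and Y. Zhou. Tight bounds for collaborative PAC learning via multiplicative weights. In *NeurIPS*, 2018.

[6] X. Chen and M. Dereziński. Query complexity of least absolute deviation regression via robust uniform convergence. In *COLT*, 2021. arXiv:2102.02322.

[7] X. Chen and E. Price. Active regression via linear-sample sparsification. In *COLT*, 2019. arXiv:1711.10051.

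[8] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

[9] T. d'Orsi, G. Novikov, and D. Steurer. Consistent regression when oblivious outliers overwhelm. In *ICML*, 2021. arXiv:2009.14774.

[10] A. Gajjar, S. Kumar, A. Makkar, C. Musco, and Y. Zhou. Improved leverage score sampling for constrained active linear regression. arXiv:2611.23801, 2026.

[11] P. J. Huber. Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, 35(1):73–101, 1964.

[12] A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying generalized linear models. In *STOC*, 2024. arXiv:2311.18145.

[13] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] C. Musco, C. Musco, D. P. Woodruff, and T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. In *FOCS*, 2022. arXiv:2111.04888.

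[15] *Near-Optimal Label Complexity for Active Huber Regression*. Manuscript generated by the automated research pipeline of C. Liu and H. Li.

[16] H. L. Nguyen and L. Zakynthinou. Improved algorithms for collaborative PAC learning. In *NeurIPS*, 2018.

[17] A. Parulekar, A. Parulekar, and E. Price. $\ell_1$ regression with Lewis weights subsampling. In *APPROX/RANDOM*, 2021. arXiv:2105.09433.

[18] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[19] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

## A Standard tools for the upper bound

In (T1) and (T2), $f_1,\dots,f_n$ are Euclidean vectors of norm at most $\sqrt q$, and $j$ is a positive integer. We apply both with $f_i=P_qe_i$.

**(T1) Maurey's lemma [18].** The set $\{\sum_iu_if_i:\|u\|_1\le a\}$ is covered by $(2n+1)^j$ balls of radius $a\sqrt{q/j}$.

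**(T2) Dual Sudakov inequality [13, (3.15)].** A set of diameter at most $D$ splits into $(2n)^{Cj}$ cells on each of which every functional $\langle f_i,\cdot\rangle$ oscillates by at most $D\sqrt{q/j}$.

**(T3) Maximal inequalities.** Let $\mathcal F$ consist of at most $e^K$ vectors, with $K\ge1$. Let the $\omega_i$ be independent, equal to $1/p$ with probability $p$ and zero otherwise. Bernstein's inequality gives

$$\mathbb E\max_{f\in\mathcal F}\Big|\sum_i(\omega_i-1)f_i\Big|\le C\sqrt{\frac Kp}\,\max_f\|f\|_2+C\frac Kp\max_{f,i}|f_i|.$$

For independent uniform signs $\sigma_i$, Hoeffding's inequality gives

$$\mathbb E\max_{f\in\mathcal F}\Big|\sum_i\sigma_if_i\Big|\le C\sqrt K\max_f\|f\|_2.$$

**(T4) Regularized concentration.** Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices, each either deterministic or of norm at most $a/K$. Except with probability $2de^{-cK}$,

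$$\tfrac12(\mathbb EY+aI)\preceq Y+aI\preceq2(\mathbb EY+aI).$$

Indeed, after conjugation by $(\mathbb EY+aI)^{-1/2}$, the centered summands have norm at most $1/K$ and total variance at most $1/K$. The matrix Bernstein inequality [19] applies. The case $d=1$ is the scalar form.

## B Random contamination

*Proof of Corollary 2.4.* Put $\eta:=C_3L^2\max\{\rho,\varepsilon\}$, with $C_3$ a large constant. If $\eta\ge1$, the unconditional bound of Theorem 2.1 suffices. Otherwise let $O_1$ consist of the corrupted rows with $q_i>\eta/(CL)$, and let $O_2:=O\setminus O_1$.

By Lemma 3.2, at most $O(rL^2/\eta)$ rows have such a large score. Thus $\mathbb E|O_1|\le r$ for large $C_3$. Also, $\mathbb E\Sigma_{O_2}\preceq\rho I$. Apply (T4) to $|O_1|$ with $a=CL$, and to $\Sigma_{O_2}$ with $a=\eta/4$. Except with probability $e^{-10L}$,

$$|O_1|\le2r+CL\le r\eta^2/\varepsilon^2,\qquad\|\Sigma_{O_2}\|\le2\rho+\eta/4\le\eta.$$

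On this event $b$ is $\eta$-tame, and (3.13) gives the stated bound. The complementary event contributes at most $ne^{-10L}\le1$ expected queries. □
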